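\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.0cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CT}{C_{\mathrm T}}
\newcommand{\ellmax}{\ell_{\max}}

\title{Doubling One Copy Pattern Can Yield\\ Asymptotically Maximal T-Complexity Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sch\"urmann~\cite{Source} obtained T-complexity gains of $\log_2 3-1$ by
doubling the last copy pattern of a simple T-prescription. We determine how much
can be gained when any one pattern may be doubled in the generated word, and the
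new word is measured by its own T-decomposition. Fix an alphabet of size
$r\geq2$. Doubling the first pattern, which inserts a single letter, can turn a
word of T-complexity $O((N/\log N)^{2/3})$ into a word of length at most $N$ with
the asymptotically maximal T-complexity $(1+o(1))N/\log_rN$. The exponent $2/3$
is optimal. More generally, for fixed $\alpha$, the largest gain from initial
complexity at most $N^\alpha$ is $(\kappa(\alpha)+o(1))N/\log_rN$. Here
$\kappa(\alpha)=0$ for $\alpha\leq1/2$, $\kappa(\alpha)=1$ for $\alpha\geq2/3$,
and $1/\kappa(\alpha)=(1-\alpha)\lceil\alpha/(2\alpha-1)\rceil$ in between, so
the optimal constant jumps at $3/5,4/7,5/9,\ldots$. Allowing $o(N/\log N)$
arbitrary single-letter edits does not increase it. We also show that the largest
factor by which one doubling or one edit can multiply T-complexity, among results
of length at most $N$, is $\sqrt N$ up to logarithmic factors.
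\end{abstract}

\section{Introduction}

T-complexity measures the work needed to build a word by repeated copying
\cite{TitchenerEtAl2005}. A T-prescription $P$ transforms the alphabet into a
sequence of prefix codes. Its $i$-th step uses a copy pattern $p_i$, taken from
the current code, and a copy factor $k_i\geq1$. The longest words of the last code
and their complexity are given by
\begin{equation}
p_m^{k_m}\cdots p_1^{k_1}a\quad(a\text{ a letter}),
\qquad
\CT(P)=\sum_{i=1}^m\log_2(k_i+1).
\end{equation}
One calls $P$ simple when every $k_i$ equals $1$. The maximum $\CT(N)$ over words
of length $N$ has been studied in
\cite{TitchenerEtAl2005,SpeidelGulliver2012,ClarkTeutsch2015}. Over $r$ letters it
is asymptotic to $N/\log_rN$.

Answering a question of Titchener et al., Sch\"urmann~\cite{Source} showed that
simple prescriptions miss this maximum at infinitely many lengths. His proof
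doubles one pattern, the last, in a suitable simple prescription, and this gains
$\log_23-1$. The comparison between the two maxima has since been made precise:
their difference has order $N^{\log_2(3/2)}/(\log N)^2$ \cite{Gain}.

Here we ask how far the operation itself can go. How much complexity can be gained
by doubling \emph{one} copy pattern? If the doubled pattern is not the last one,
the later patterns may cease to be codewords. The resulting word still has a
T-complexity, but it may be produced by a quite different prescription. We show
that the gain can then be asymptotic to the whole of $\CT(N)$, and we find how it
depends on the initial complexity. The gain in this note is thus the difference
between a word and its modification, rather than a difference between two maxima.

The first pattern is a single letter, so our examples are ``one-bit catastrophes''
for T-complexity. The closest earlier result concerns the LZ78 parsing. Lagarde and
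Perifel~\cite{LagardePerifel2018} proved that prepending a letter to a binary word
of length $N$ with $m$ phrases gives at most $3\sqrt{Nm}$ phrases, and they
constructed matching examples. In that setting the order $N/\log N$ can be reached
only from $m=\Omega(N/(\log N)^2)$, and the largest ratio has order $N^{1/4}$. For
T-complexity, initial complexity $N^{1/2+\varepsilon}$ is enough, and the largest
ratio is $N^{1/2+o(1)}$. The sensitivity of other compressors is studied in
\cite{AkagiEtAl2023,GiulianiEtAl2024}. We know of no earlier estimates of this kind
for T-complexity.

Three earlier ideas enter the proofs. Auxiliary words that steer two parsings at
once, and upper bounds through subword counts, are used for LZ78 in
\cite{LagardePerifel2018}. Counting subwords by their position in a derivation tree
is standard in grammar compression \cite{CharikarEtAl2005}. The link between
T-augmentation and necklaces, which supplies our short codewords, is developed in
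\cite{GulliverEtAl2008}.

\section{Problem and Main Theorems}

Let $\A$ be an alphabet with $r\geq2$ letters, two of which are $0$ and $1$.
Implied constants may depend on $r$ and on other parameters that are declared
fixed. We write $\CT(w)$ for the T-complexity of a nonempty word $w$;
Section~\ref{sec:def} recalls the definition.

For a simple prescription $P=((p_1,1),\ldots,(p_m,1))$ and $1\leq i\leq m$, put
\begin{equation}
w(P)=p_m\cdots p_1\,1,
\qquad
w_i(P)=p_m\cdots p_{i+1}\,p_i^2\,p_{i-1}\cdots p_1\,1 .
\end{equation}
Then $\CT(w(P))=m$ and $\CT(w_m(P))=m+\log_23-1$. For $N\geq3$ and $0<\alpha\leq1$,
define the largest gain and the largest ratio by
\begin{align}
G_\alpha(N)&=\max\bigl\{\CT(w_i(P))-\CT(P):\ |w_i(P)|\leq N,\ \CT(P)\leq N^\alpha\bigr\},\\
\rho(N)&=\max\bigl\{\CT(w_i(P))/\CT(P):\ |w_i(P)|\leq N\bigr\}.
\end{align}
Both maxima run over nonempty simple prescriptions $P$ and their steps $i$. Set
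\begin{equation}
\kappa(\alpha)=
\begin{cases}
0, & 0<\alpha\leq 1/2,\\[2pt]
\displaystyle\Bigl((1-\alpha)\Bigl\lceil\frac{\alpha}{2\alpha-1}\Bigr\rceil\Bigr)^{-1},
 & 1/2<\alpha<2/3,\\[8pt]
1, & 2/3\leq\alpha\leq1.
\end{cases}
\end{equation}

The upper bounds cover a wider class of modifications. Subwords are always
contiguous. A \emph{$b$-splice} of $w$ is a nonempty concatenation of at most $b$
pieces, each of which is a letter or a subword of $w$. Thus $w_i(P)$ is a
$2$-splice of $w(P)$, and $b$ insertions, deletions or substitutions of letters
produce a $(2b+1)$-splice.

\begin{theorem}[The largest gain]
\label{thm:gain}
Fix $r\geq2$ and $0<\alpha\leq1$. As $N\to\infty$,
\begin{equation}
\label{eq:gain}
G_\alpha(N)=(\kappa(\alpha)+o(1))\frac{N}{\log_rN}.
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] The formula remains true if only the first pattern may be doubled. For
all large $N$ there is a simple $P$ with $|w_1(P)|\leq N$,
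\[
\CT(P)=O\bigl((N/\log N)^{2/3}\bigr)
\quad\text{and}\quad
\CT(w_1(P))=(1+o(1))\frac{N}{\log_rN}.
\]
\item[(b)] Let $b=b(N)=o(N/\log N)$. Then
$\CT(v)\leq(\kappa(\alpha)+o(1))N/\log_rN$, uniformly over all words $w$ with
$\CT(w)\leq N^\alpha$ and all $b$-splices $v$ of $w$ with $|v|\leq N$.
\end{enumerate}
\end{theorem}

We have $\kappa(\alpha)<1$ for $\alpha<2/3$, so the exponent in (a) cannot be
lowered. The function $\kappa$ jumps at $h/(2h-1)$ for every integer $h\geq3$, and
the theorem includes these points. At $3/5$ it jumps from $5/8$ to $5/6$, and at
$4/7$ from $7/15$ to $7/12$. For comparison, the corresponding constant for a
uniformly random word is $e^{-\gamma}\approx0.561$, where $\gamma$ is Euler's
constant \cite{Entropy}. Hence $4/7$ is the least exponent from which one inserted
letter can lead to a word more complex than a typical one.

\begin{theorem}[The largest ratio]
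\label{thm:ratio}
Fix $r\geq2$.
\begin{enumerate}
\item[(a)] For all large $N$ there is a simple $P$ with $|w_1(P)|\leq N$,
\[
\CT(P)=O\bigl(\sqrt{N/\log N}\bigr)
\quad\text{and}\quad
\CT(w_1(P))=\Omega\bigl(N/(\log N)^2\bigr).
\]
\item[(b)] Every $3$-splice $v$ of a nonempty word $w$ satisfies
$\CT(v)\leq4\,(2\CT(w)+r+1)\sqrt{|v|}$.
\end{enumerate}
Consequently $\rho(N)=\Omega(\sqrt N/(\log N)^{3/2})$ and $\rho(N)=O(\sqrt N)$.
\end{theorem}

\section{Definitions and Well-Definedness}
\label{sec:def}

If $C\subset\A^+$ is a prefix code, a word of $C^*$ is a product of words of $C$ in
exactly one way. We call the terms of this product its \emph{$C$-factors}.

\begin{definition}[Augmentations and prescriptions]
For a finite prefix code $C$, a word $p\in C$ and an integer $k\geq1$, put
\begin{equation}
C_{(p)}^{(k)}=\{p^js:\ s\in C\setminus\{p\},\ 0\leq j\leq k\}\cup\{p^{k+1}\}.
\end{equation}
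A sequence $P=((p_1,k_1),\ldots,(p_m,k_m))$ is a valid prescription if the
recursion $C_0=\A$, $C_i=(C_{i-1})_{(p_i)}^{(k_i)}$ is defined, that is, if always
$p_i\in C_{i-1}$. Its T-code is $C_m$, and we write
$x(P)=p_m^{k_m}\cdots p_1^{k_1}$. To \emph{select} $p$ will mean to perform the
simple step $(p,1)$.
\end{definition}

All prescriptions below are valid. We use four basic properties.
\begin{enumerate}
\item[(T1)] Augmentation preserves prefix codes. The patterns $p_i$ are pairwise
different, and the maximum codeword length is $\ellmax(P)=|x(P)|+1$
\cite[Lemmas~1--3]{Source}.
\item[(T2)] Each word of $C_{i-1}$ is a prefix of a word of $C_i$.
\item[(T3)] If $y\in C^*$ is empty or its last $C$-factor is not $p$, then $y$ is a
product of words of $C_{(p)}^{(k)}$.
\item[(T4)] Each word of $C_i$ has the form $p_i^{j_i}\cdots p_1^{j_1}a$ with
$0\leq j_s\leq k_s$ and $a\in\A$. Also $p_i^{k_i}\cdots p_1^{k_1}a\in C_i$ for
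every $a\in\A$.
\end{enumerate}
Property (T2) is immediate, and (T4) follows by induction. For (T3), cut $y$ into
words $p^js$ with $s\neq p$ and divide $j$ by $k+1$ with remainder.

\begin{lemma}[Completion]
\label{lem:completion}
Let $P$ have T-code $C$, and let $y\in C^*$ have $n$ different $C$-factors. Then
$P$ extends to a prescription $P^+$ with $x(P^+)=y\,x(P)$ and
$\CT(P^+)\geq\CT(P)+n$.
\end{lemma}

\begin{proof}
Use induction on $|y|$, the empty word being trivial. Write $y=y'p^k$, where $p^k$
is the maximal final run of equal $C$-factors, and append the step $(p,k)$. It adds
at least $1$ to the complexity. By (T3), $y'$ is a product of new codewords. Each
$C$-factor $s\neq p$ of $y$ is the last $C$-factor of one of them, so at least
$n-1$ of them are different. Apply the induction hypothesis to $y'$.
\end{proof}

With $P$ empty, the lemma shows that every nonempty word can be written as
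$w=x(P^+)a$ with $a\in\A$. We set $\CT(w)=\CT(P^+)$. This is independent of the
choice of $P^+$. Indeed, $w$ is a longest word of the T-code $C$ of $P^+$ by (T1)
and (T4). The uniqueness theorem of Nicolescu and Titchener
\cite{NicolescuTitchener1998} states that each nonempty word is a longest word of
exactly one T-code. Finally, a step with copy factor $k$ multiplies $|C|-1$ by
$k+1$, so $\CT(P^+)=\log_2((|C|-1)/(r-1))$. Thus $\CT(w)$ is the usual T-complexity
computed by T-decomposition \cite{TitchenerEtAl2005}.

\begin{example}[The first step can gain more than the last]
Over $\{0,1\}$, the prescription $P=((0,1),(01,1),(00,1),(0101,1))$ has complexity
$4$. After a first step $(0,2)$, the word $00$ would never be available. However,
\[
w_1(P)=0101\cdot00\cdot01\cdot0^2\cdot1=(01)^2\cdot000\cdot1\cdot0^2\cdot1
\]
is generated by $((0,2),(1,1),(000,1),(01,2))$. The gain is $2(\log_23-1)$.
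\end{example}

\section{Proof of the Theorems}

We begin with three lemmas for the constructions. They are followed by four lemmas
for the upper bounds, and then by the proofs of the theorems.

Let $\pi=(s_1,\ldots,s_t)$ be a list of different elements of a prefix code or of
an alphabet. A product $s_{j_1}\cdots s_{j_l}s$ is \emph{$\pi$-descending} if
$l\geq0$, $j_1>\cdots>j_l$, and $s$ is an element that is not in the list.

\begin{lemma}[Selecting a list]
\label{lem:list}
Let $\pi$ be a list of different words of a finite prefix code $C$. They can be
selected in the given order. The resulting code $C'$ contains every
$\pi$-descending product, and $C^*s\subseteq(C')^*$ for every unlisted $s\in C$.
\end{lemma}

\begin{proof}
A word stays in the code until it is selected, so the steps are valid. A product
whose last $C$-factor is unlisted differs from every $s_j$. If such a product $u$
is a codeword before step $j$, then $u$ and $s_ju$ are codewords after it. This
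gives the claim about descending products by induction. The same observation lets
us apply (T3) to a word of $C^*s$ at each step.
\end{proof}

The next lemma is the main tool. It lets one inserted letter decide which of two
arbitrary lists is selected, using an encoding of asymptotically optimal length.

\begin{lemma}[A one-letter switch]
\label{lem:switch}
Let $\Sigma$ be an alphabet of sufficiently large size $S$. Let $\pi$ and $\pi'$ be
two lists over $\Sigma$, neither containing a repetition. There are an injection
$\varphi:\Sigma\to\A^\ell$, extended to words by concatenation, and prescriptions
$P,P'$ with T-codes $C,C'$, such that:
\begin{enumerate}
\item[(i)] $\ell=\log_rS+O(\log\log S)$;
\item[(ii)] $P$ is simple with first pattern $0$, $\CT(P)=O(S)$,
$|x(P)|=O(S\log S)$, and $x(P')=x(P)0$;
\item[(iii)] $\varphi(u)\in C$ if $u$ is $\pi$-descending, and $\varphi(u)\in C'$
if $u$ is $\pi'$-descending;
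\item[(iv)] $\varphi(u)\in(C')^*$ whenever $u\in\Sigma^+$ ends in a symbol outside
$\pi'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\nu=\lceil\sqrt{3S}\rceil$, and let $n\geq1$ be least with $r^n\geq8n\nu$.
Then $r^n=O(\sqrt S\log S)$ and $2n=\log_rS+O(\log\log S)$. Let $K$ be least such
that $K\geq\log_2n+5$ and $K+1$ is a power of two. We build $P$ and $P'$ side by
side in three stages.

\emph{Stage 1: the extra letter.} Let $P$ select $0,0^2,0^4,\ldots,0^{(K+1)/2}$,
and let $P'$ perform the single step $(0,K+1)$. So far $x(P)=0^K$ and
$x(P')=0^{K+1}$. Both codes contain $0^ja$ for $0\leq j\leq K$ and $a\neq0$. The
first also contains $Z=0^{K+1}$, and the second contains $Z'=0^{K+2}$. Put
\[
e_j=0^{K-j}1\quad(j=0,1,2),
\qquad
D=\{0^ja:\ 0\leq j\leq K-3,\ a\in\A\setminus\{0\}\}.
\]
The switch rests on the two identities
\begin{equation}
\label{eq:switch}
Ze_1=Z'e_2,\qquad Ze_0=Z'e_1.
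\end{equation}

\emph{Stage 2: many common codewords.} We perform simple steps on the prefix code
$D$ and repeat them in both prescriptions. At all times, the code obtained from $D$
is contained in both T-codes. It lies in $D^*$, so it does not contain $e_j$, $Z$
or $Z'$, and these words are not selected.

Starting from $D$, select words of length less than $n$ until none is left. By (T1)
this takes fewer than $r^n$ steps. Call the result $D'$. Let $y\in D^*$ have length
$n$ and be primitive, that is, not a proper power. We claim that at each step some
cyclic rotation of $y$ is a product of current codewords. Such a rotation is not a
power of the next pattern $p$, since $|p|<n$. It can therefore be rotated further
so that its last factor differs from $p$, and (T3) applies. As $D'$ has no word
shorter than $n$, some rotation of $y$ belongs to $D'$.

A word belongs to $D^*$ if it ends in a nonzero letter and avoids $0^{K-2}$. At
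most $2r^{n/2}$ words of length $n$ are proper powers. For large $S$, the number of
choices for $y$ is therefore at least
\[
\tfrac12r^n-n2^{-(K-2)}r^n-2r^{n/2}\geq\tfrac14r^n.
\]
Hence $D'$ has at least $r^n/(4n)\geq2\nu$ words of length $n$. Select $\nu$ of
them. By Lemma~\ref{lem:list}, we obtain at least $\nu^2\geq3S$ common codewords of
length $2n$. Name $3S$ of these $u_\sigma$ $(\sigma\in\Sigma)$ and
$c_1,\ldots,c_{2S}$.

Next, select $e_0,e_1,e_2,c_1,\ldots,c_{2S}$ in both prescriptions. Both codes now
contain all words $e_ju_\sigma$. The first contains all $c_iZ$, and the second
contains all $c_iZ'$. Define $\varphi(\sigma)=e_1u_\sigma$. Its length is
$\ell=K+2n$, which proves (i).

\emph{Stage 3: the two lists.} Run through $\pi$ and then through $\pi'$. At the
$i$-th entry $\sigma$ of this combined sequence, select the following words in the
order shown:
\[
\begin{array}{c|c|c}
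 & \text{in }P & \text{in }P'\\ \hline
\text{entry of }\pi & e_1u_\sigma,\ c_iZ & e_2u_\sigma,\ c_iZ'\\
\text{entry of }\pi' & e_0u_\sigma,\ c_iZ & e_1u_\sigma,\ c_iZ'
\end{array}
\]
By \eqref{eq:switch}, each entry prepends the same word to $x(P)$ and to $x(P')$.
The same was true of each step in Stage~2, so $x(P')=x(P)0$. In all there are
$O(S)$ steps, with patterns of length $O(\log S)$. This proves (ii).

In either prescription, the words selected in Stage~3 are different members of the
code at the start of that stage. Among the words $\varphi(\sigma)$, the prescription
$P$ selects exactly those listed in $\pi$, in the given order, and $P'$ does the
same for $\pi'$. Lemma~\ref{lem:list} gives validity, (iii) and (iv).
\end{proof}

\begin{lemma}[Two readings of an array]
\label{lem:array}
Let $\Sigma,S,\pi,\pi'$ be as in Lemma~\ref{lem:switch}, and let $\#\in\Sigma$ be
in neither list. Let $\B$ be a finite, linearly ordered set of $\pi$-descending
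words other than $\#$, called blocks. Let $y_1,\ldots,y_R$ be different words,
called rows, such that:
\begin{enumerate}
\item[(i)] each row is a strictly decreasing product of blocks followed by $\#$;
\item[(ii)] each row is a product of $\pi'$-descending words, and at least $W$
different words occur in these products altogether.
\end{enumerate}
Then there is a simple prescription $P$ with
\begin{gather*}
\CT(P)=|\B|+R+O(S),\qquad \CT(w_1(P))\geq W,\\
|w_1(P)|=\bigl(\log_rS+O(\log\log S)\bigr)
\Bigl(\sum_{j}|y_j|+\sum_{B\in\B}|B|\Bigr)+O(S\log S).
\end{gather*}
\end{lemma}

\begin{proof}
Add to $\Sigma$ a new symbol $\flat$, in neither list, and let $\varphi,P_0,P_0'$ be
given by Lemma~\ref{lem:switch}. Write $\B=\{B_1<\cdots<B_t\}$. The images of
$\flat$, of $\#$ and of the blocks are different codewords of $P_0$. Select
$\varphi(\flat),\varphi(B_1),\ldots,\varphi(B_t)$. By (i) and Lemma~\ref{lem:list},
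the words $\varphi(y_j)$ are now codewords, and we select them too. This defines
$P$, with
\[
x(P)=y\,x(P_0),\qquad y=\varphi(y_R\cdots y_1)\,\varphi(B_t\cdots B_1\flat).
\]
The formulas for $\CT(P)$ and for the length follow.

Let $C'$ be the T-code of $P_0'$. By (ii) and Lemma~\ref{lem:switch}(iii), the
first part of $y$ lies in $(C')^*$ and has at least $W$ different $C'$-factors. The
second part lies in $(C')^*$ by Lemma~\ref{lem:switch}(iv). Since
$w_1(P)=y\,x(P_0)\,0\,1=y\,x(P_0')\,1$, Lemma~\ref{lem:completion} gives
$\CT(w_1(P))\geq W$.
\end{proof}

We turn to the upper bounds. The starting point is that decreasing products, which
we chose to use in Lemma~\ref{lem:array}, describe every word of small T-complexity.

\begin{lemma}[Decreasing rules]
\label{lem:rules}
For every nonempty word $w$ there are words $q_1,\ldots,q_M$, with
$r+1\leq M\leq2\CT(w)+r+1$, such that $q_1,\ldots,q_r$ are the letters, $q_M=w$,
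no word is listed more than three times, and every $j>r$ has a rule
\[
q_j=q_{i_1}\cdots q_{i_t},\qquad j>i_1>\cdots>i_t,\quad t\geq1 .
\]
\end{lemma}

\begin{proof}
Write $w=x(P)a$. List the letters, then the powers $p_i^{2^s}$ with
$1\leq2^s\leq k_i$ in lexicographic order of $(i,s)$, and then $w$. Step $i$
supplies $\lfloor\log_2k_i\rfloor+1\leq2\log_2(k_i+1)$ words. Expanding the
exponents in (T4) in binary gives rules for each $p_i$ and for $w$. For $s\geq1$,
use $p_i^{2^s}=p_i^{2^{s-1}}\cdots p_i^2\,p_i\cdot p_i$ and replace the last $p_i$
by the right side of its rule.

For $1\leq j\leq k_i$, the word $p_i^j$ is not a proper prefix of a word of
$C_{i-1}$. By (T2), it is a proper prefix of a word of $C_i$ and of a word of each
later code. So the listed powers are pairwise different. A word can thus appear
once as a letter, once as a power, and once as $w$.
\end{proof}

Fix such rules for $w$. An \emph{entry} is a position on the right side of a rule.
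Each index fills at most $M$ entries, so there are at most $M^2$ entries in all.
Expanding $q_M$ gives a derivation tree. We identify its nodes, and occurrences of
subwords of $w$, with the open intervals that they occupy in $[0,|w|]$.

Consider an occurrence of length at least two. Its \emph{host} is the lowest node
that contains it. The occurrence meets $t\geq2$ consecutive children of the host.
Their indices $(i_1,\ldots,i_t)$ form its \emph{trace}. The $t-2$ \emph{inner}
children, those other than the first and last, lie entirely in the occurrence.

\begin{lemma}[Counting traces]
\label{lem:traces}
Fix $t\geq2$. Let $I_1,\ldots,I_t\subseteq\{1,\ldots,M\}$, and let $J\geq1$ be real.
The number of different tuples in $I_1\times\cdots\times I_t$ that fill $t$
consecutive entries of some rule is
\[
O\bigl(MJ+J^{1-t}|I_1|\cdots|I_t|\bigr).
\]
\end{lemma}

\begin{proof}
Suppose that $|I_s|\leq J$ for some $s$. At most $MJ$ entries hold an index from
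$I_s$, and the entry in the $s$-th place determines the tuple.

Otherwise, for each $s$, cut $\{1,\ldots,M\}$ after every $\lceil|I_s|/J\rceil$-th
element of $I_s$. There are at most $tJ$ cuts, and each resulting interval contains
at most $2|I_s|/J$ elements of $I_s$. Hence at most
$(tJ+1)2^tJ^{-t}|I_1|\cdots|I_t|$ tuples lie within one interval. A decreasing rule
passes each cut at most once, so at most $(t-1)\cdot tJ\cdot M$ tuples straddle a
cut.
\end{proof}

\begin{lemma}[Packing short subwords]
\label{lem:packing}
Fix $1/2<\alpha<2/3$. Put $\beta=1-\alpha$ and
$h=\lceil\alpha/(2\alpha-1)\rceil$, and fix $0<\eta<\beta$ so small that
\begin{equation}
\label{eq:eta}
(h-1)(2\alpha-1)<\alpha-\eta.
\end{equation}
There is $\delta>0$ with the following property. Let $N$ be large, put
$\Lambda=\log_rN$, and let $\CT(w)\leq N^\alpha$. Then there is a set $E$ of
$O(N^{1-\delta})$ words such that any interval of length $n$ in $w$ contains at
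most
\[
\frac{n+\Lambda}{(h\beta-\eta)\Lambda}
\]
pairwise disjoint occurrences of nonempty words that are outside $E$ and have
length at most $\Lambda/\eta$.
\end{lemma}

\begin{proof}
We have $M=O(N^\alpha)$. Give index $i$ the weight
$\lambda_i=\min\{|q_i|/\Lambda,\alpha\}$. There are $O(\Lambda)$ possible weights.
The number of indices of weight at most $\lambda\leq\alpha$ is $O(N^\lambda)$. For
$\lambda<\alpha$ this holds because no word is listed more than three times, and
for $\lambda=\alpha$ it is the bound on $M$.

\emph{The exceptional words.} Let $E$ consist of the letters and of the words of
length between $2$ and $\Lambda/\eta$ that have an occurrence of one of the
following kinds:
\begin{enumerate}
\item[(1)] its distance from an end of its host is less than $\Lambda$;
\item[(2)] its trace contains an index of weight at most $\beta/2$;
\item[(3)] it is not of kind (2), and its trace satisfies
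$\lambda_{i_1}+\cdots+\lambda_{i_t}<t\beta+\alpha-\eta$.
\end{enumerate}
A word of kind (1) is determined by the index of the host, the end, the distance
and the length. There are $O(N^\alpha\Lambda^2)$ such words. For kind (2), there are
$O(MN^{\beta/2})$ entries of weight at most $\beta/2$. The occurrence crosses an end
of the corresponding child, which leaves $O(\Lambda^2)$ words for each entry. This
gives $O(N^{1-\beta/2}\Lambda^2)$ words.

For kind (3), the inner children are longer than $\beta\Lambda/2$, so
$t\leq2+2/(\beta\eta)$. Fix $t$ and the $t$ weights; there are $\Lambda^{O(1)}$
choices. Let $I_s$ be the set of indices with the $s$-th weight. By
Lemma~\ref{lem:traces} with $J=N^{\beta-\eta/t}$, the number of traces is
\[
O\bigl(N^{\alpha+\beta-\eta/t}+N^{(1-t)(\beta-\eta/t)+t\beta+\alpha-\eta}\bigr)
=O(N^{1-\eta/t}).
\]
Each trace accounts for $O(\Lambda^2)$ words, since the occurrence crosses the
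right end of its first child. Thus $|E|=O(N^{1-\delta})$ for some $\delta>0$
depending only on $\alpha$ and $\eta$.

\emph{Territories.} Take an occurrence of a nonempty word outside $E$ of length at
most $\Lambda/\eta$, with trace $(i_1,\ldots,i_t)$. Its \emph{territory} is the open
interval that starts $\lambda_{i_1}\Lambda/2$ before the right end of its first
child and stops $\lambda_{i_t}\Lambda/2$ after the left end of its last child. The
territory covers at most half of either of these children, and it extends less than
$\Lambda/2$ beyond the occurrence on either side. Since the word is outside $E$,
\[
t\alpha\geq\lambda_{i_1}+\cdots+\lambda_{i_t}\geq t\beta+\alpha-\eta.
\]
Hence $t(2\alpha-1)\geq\alpha-\eta$, and \eqref{eq:eta} forces $t\geq h$. The length
of the territory is at least
\begin{equation}
\label{eq:territory}
\Bigl(\sum_{s=1}^t\lambda_{i_s}-\frac{\lambda_{i_1}+\lambda_{i_t}}2\Bigr)\Lambda
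\geq(t\beta-\eta)\Lambda\geq(h\beta-\eta)\Lambda.
\end{equation}

We claim that two disjoint occurrences $U,U'$ of this sort have disjoint
territories. This is clear if their hosts are disjoint. Suppose that they have the
same host and that $U$ is on the left. The last child met by $U$ is then not to the
right of the first child met by $U'$, and the territories do not pass the midpoints
of these respective children.

In the remaining case, we may assume that the host of $U'$ is a child $X$ of the
host of $U$, or a descendant of such a child $X$. As $U'$ lies in $X$ and is
disjoint from $U$, the node $X$ is not an inner child for $U$. So the territory of
$U$ meets $X$ only at distance less than $\Lambda/2$ from an end of $X$. Since $U'$
is not of kind (1), its territory lies in $X$ at distance more than $\Lambda/2$
from both ends. This proves the claim.

For occurrences inside an interval of length $n$, all territories lie in an
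interval of length $n+\Lambda$. The lemma follows from \eqref{eq:territory}.
\end{proof}

Let $f_L(v)$ denote the number of different subwords of $v$ of length $L$.

\begin{lemma}[Complexity and subword counts]
\label{lem:subwords}
For every nonempty word $v$ and every integer $L\geq1$,
\[
\CT(v)\leq f_L(v)+L+|v|/L.
\]
\end{lemma}

\begin{proof}
Write $v=x(P)a$ and $x_i=p_i^{k_i}\cdots p_1^{k_1}$, with $x_0$ empty. For
$1\leq j\leq k_i$, consider the suffix $s_{i,j}=p_i^jx_{i-1}$ of $x(P)$. Choose a
letter $c$ with $x_{i-1}c\neq p_i$. By (T4), $x_{i-1}c\in C_{i-1}$, and hence
$s_{i,j}c\in C_i$. By prefix-freeness and (T2), $p_i$ is not a prefix of $x_{i-1}$,
and no pattern $p_{i'}$ with $i'>i$ is a prefix of $s_{i,j}$. It follows that
$p_i^j$ is a prefix of $s_{i,j}$ but of no shorter word $s_{i',j'}$.

Now consider only the pairs $(i,j)$ with $j|p_i|\leq L$. Fewer than $L$ of their
suffixes are shorter than $L$. The other suffixes begin with pairwise different
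words of length $L$. With $j_i=\min\{k_i,\lfloor L/|p_i|\rfloor\}$, we obtain
\[
\sum_ij_i\leq f_L(v)+L.
\]
If $j_i=k_i$, then $\log_2(k_i+1)\leq j_i$. Otherwise $u=k_i/(j_i+1)$ satisfies
$1\leq u\leq k_i|p_i|/L$, and
\[
\log_2(k_i+1)\leq\log_2(j_i+1)+\log_2(1+u)\leq j_i+k_i|p_i|/L.
\]
Summing over $i$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gain}]
\emph{Upper bound.} Let $w$ and $v$ be as in (b). Put $\Lambda=\log_rN$, and use a
prescription for $v$ to write $v=p_m^{k_m}\cdots p_1^{k_1}a$. Step $i$ contributes
at most $\log_2N$ to the complexity, and also at most $k_i$.

For fixed $0<\eta<1$, only $O(N^{1-\eta})$ patterns have length at most
$(1-\eta)\Lambda$, by (T1). The other patterns have at most $N/((1-\eta)\Lambda)$
copies in all. Letting $\eta\to0$ gives the familiar bound
$\CT(v)\leq(1+o(1))N/\Lambda$, which settles $\alpha\geq2/3$.

For $1/2<\alpha<2/3$, apply Lemma~\ref{lem:packing} to $w$. The steps with
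$p_i\in E$ contribute $O(N^{1-\delta}\log N)$. For the other steps we count the
individual copies of their patterns, which are disjoint occurrences in $v$. At most
$\eta N/\Lambda$ of them are longer than $\Lambda/\eta$, and fewer than $b$ cross a
junction between two pieces of the splice. Each remaining copy has length at least
two and lies in a piece that is a subword of $w$. Applying the lemma to one
occurrence of each such piece, we get
\[
\CT(v)\leq\frac{N+b\Lambda}{(h\beta-\eta)\Lambda}+\frac{\eta N}{\Lambda}+b
+O(N^{1-\delta}\log N).
\]
Let $N\to\infty$ and then $\eta\to0$. Since $\kappa(\alpha)=1/(h\beta)$, this proves
(b) in the middle range. For $\alpha\leq1/2$, apply that case to exponents
$\alpha'>1/2$ and note that $\kappa(\alpha')\to0$ as $\alpha'\to1/2$. This proves
(b), and with it the upper bound in \eqref{eq:gain}.

\emph{The array.} Let $\alpha\in(1/2,2/3]$ be rational. Choose integers
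$1\leq d\leq g$ with
\[
\alpha=\frac{g+d}{2g+d},
\qquad\text{and put}\qquad
h=\max\Bigl\{3,\Bigl\lceil\frac{g+d}{d}\Bigr\rceil\Bigr\}.
\]
Here $(g+d)/d=\alpha/(2\alpha-1)$. Therefore $\kappa(\alpha)=(2g+d)/(hg)$, also
when $\alpha=2/3$. Since $0\leq g-d\leq(h-2)d$, there are integers
$d_1,\ldots,d_{h-2}\in[0,d]$ with sum $g-d$.

Let $Q$ be large. We regard vectors over $\Z_Q$ as words of digits. Enumerate
$\Z_Q^g$ as $c_0,\ldots,c_J$, where $J=Q^g-1$. For $a\in\Z_Q^d$, let
$\bar a\in\Z_Q^g$ be $a$ padded with zeros. There is one row for each choice of
\[
a_0,a_1\in\Z_Q^d,\qquad z_s\in\Z_Q^{d_s}\quad(1\leq s\leq h-2),
\]
so there are $R=Q^{g+d}$ rows. With $a_j=a_{j\bmod2}$, the row is
\begin{equation}
\label{eq:row}
[\,a_0,\ c_0+\bar a_0\,]\;
\prod_{j=1}^{J}\Bigl([\,c_j,z_1\,]\cdots[\,c_j,z_{h-2}\,]\,
[\,a_j,\ c_j+\bar a_j\,]\Bigr)\;\#.
\end{equation}
Commas denote concatenation, and the brackets only mark the blocks. There are $h-1$
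kinds of blocks: the kind $[a_j,c_j+\bar a_j]$, and a kind $[c_j,z_s]$ for each $s$.

The second reading cuts the row immediately after each displayed $a_j$. It consists
of the initial piece $a_0$, the \emph{windows}
\begin{equation}
\label{eq:window}
c_{j-1}+\bar a_{j-1},\ \ c_j,z_1,\ \ldots,\ c_j,z_{h-2},\ \ a_j
\qquad(1\leq j\leq J),
\end{equation}
and the final piece $(c_J+\bar a_J)\#$. The number of digits in a window is
\[
T=g+(h-2)g+(g-d)+d=hg.
\]
Label each digit by its position $1,\ldots,T$ in its window. The initial piece gets
the labels $T-d+1,\ldots,T$, and the digits of the final piece get $1,\ldots,g$. The
rows are now words over $\Sigma=(\{1,\ldots,T\}\times\Z_Q)\cup\{\#\}$.

We check the hypotheses of Lemma~\ref{lem:array}. Each kind of block carries a
fixed sequence $l_1,\ldots,l_n$ of different labels, and different kinds have no
label in common. Form $\pi$ by listing, for each kind, all symbols with label
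$l_{n-1}$, then all with label $l_{n-2}$, and so on down to $l_1$. Every block is
then $\pi$-descending. A block determines its kind through its labels. It also
determines $c_j$, either directly or by subtraction of $\bar a_j$. Hence it has the
same position in every row in which it occurs. Order the set $\B$ of all blocks by
position, increasing from right to left, and break ties arbitrarily. This gives
hypothesis (i), and $|\B|\leq(h-1)Q^{g+d}$.

Form $\pi'$ by listing the symbols with labels $T-1,T-2,\ldots,1$, in this order.
The windows and the two end pieces are $\pi'$-descending. As $h\geq3$, the window
\eqref{eq:window} displays $c_j$. It therefore determines $j$, then $a_{j-1}$ and
$a_j$, and all $z_s$. So the rows are different, and so are all $RJ$ windows.
Hypothesis (ii) holds with $W=RJ\sim Q^{2g+d}$.

\emph{Lower bound.} The rows have total length asymptotic to $hgQ^{2g+d}$. The
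blocks have total length $O(Q^{g+d})$, and $S=TQ+1$. Lemma~\ref{lem:array} gives a
simple prescription $P_Q$ with
\[
\CT(P_Q)=O(Q^{g+d}),\qquad
\CT(w_1(P_Q))\geq(1-o(1))Q^{2g+d},\qquad
|w_1(P_Q)|\sim hg\,Q^{2g+d}\log_rQ.
\]
Given $N$, take the largest $Q$ with $|w_1(P_Q)|\leq N$. The lengths for $Q$ and
$Q+1$ are asymptotically equal, so $N\sim hg\,Q^{2g+d}\log_rQ$ and
$\log_rN\sim(2g+d)\log_rQ$. Therefore
\[
\CT(P_Q)=O\bigl((N/\log N)^\alpha\bigr),
\qquad
\CT(w_1(P_Q))\geq\Bigl(\frac{2g+d}{hg}-o(1)\Bigr)\frac N{\log_rN}.
\]
In particular, $\CT(P_Q)\leq N^\alpha$ for large $N$. This proves the lower bound,
with $i=1$, for rational $\alpha\in(1/2,2/3]$.

The case $\alpha=2/3$ gives the example in (a) and covers all larger $\alpha$. At an
irrational $\alpha\in(1/2,2/3)$ the function $\kappa$ is continuous, and we
approximate $\alpha$ from below by rationals. For $\alpha\leq1/2$ it suffices that
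$P=((0,1))$ has a positive gain.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
(a) Let $n$ be large. Put $J=n\lfloor2^n/n\rfloor$ and
$\Sigma=(\{1,\ldots,J\}\times\{0,1\})\cup\{\#\}$. For each of the $2^n$ binary
sequences $(a_j)$ with $a_{j+n}=a_j$, take the row
\[
(1,a_1)(2,a_2)\cdots(J,a_J)\,\#.
\]
Let $\pi$ be empty. The blocks are the single symbols $(j,a)$, ordered so that a
larger $j$ gives a smaller block. Let $\pi'$ list the symbols $(j,a)$ with
$n\nmid j$ in order of decreasing $j$. Each row splits into $J/n$
$\pi'$-descending words of length $n$, followed by $\#$. Each of these words
determines its position and its row. Lemma~\ref{lem:array} applies with $W=2^nJ/n$
and gives
\[
\CT(P)=O(2^n),\qquad
\CT(w_1(P))=\Omega(4^n/n),\qquad
|w_1(P)|=\Theta(n4^n).
\]
Choose the largest $n$ for which the length is at most $N$. Then $N=\Theta(n4^n)$,
and (a) follows.

(b) Put $N=|v|$, and take $M\geq3$ from Lemma~\ref{lem:rules} for $w$. A subword of
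$w$ of length $L\geq2$ is determined by the entry of the first child that an
occurrence meets, together with the length of their overlap. Thus
$f_L(w)\leq M^2L$. The two junctions of the splice add at most $2L$ subwords, so
$f_L(v)\leq(M^2+2)L$. This also holds for $L=1$, since $r<M$. By
Lemma~\ref{lem:subwords},
\[
\CT(v)\leq(M^2+3)L+N/L.
\]
If $M\leq\sqrt N$, the choice $L=\lceil\sqrt N/M\rceil\leq2\sqrt N/M$ gives
$\CT(v)\leq4M\sqrt N$. Otherwise $\CT(v)\leq N\leq M\sqrt N$. This proves (b). The
two bounds on $\rho(N)$ follow from (a) and (b).
\end{proof}

\section{Conclusion}

Doubling the last pattern of a simple prescription gains $\log_23-1$. Doubling the
first pattern in the generated word can gain asymptotically the whole maximum
$N/\log_rN$, over every fixed alphabet with at least two letters. For each fixed
exponent $\alpha$, the fraction of this maximum that can be gained from initial
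complexity at most $N^\alpha$ is $\kappa(\alpha)$. To first order, neither
non-simple starting prescriptions nor $o(N/\log N)$ further edits can improve on it.

Both bounds come from the decreasing order in which patterns appear inside a
codeword. The construction stores a long array in a few decreasing products, and
the switch makes the modified word cut across them. The upper bound shows that, for
$1/2<\alpha<2/3$, all but a negligible number of short patterns of the new word
must meet at least $\alpha/(2\alpha-1)$ consecutive terms of such a product. The
number of terms is an integer, and this causes the jumps of $\kappa$.

The results are asymptotic, and the constructed words are not claimed to be exact
maximizers. For $\alpha\leq1/2$ we have not determined the order of $G_\alpha(N)$.
Theorem~\ref{thm:ratio} gives $G_{1/2}(N)=\Omega(N/(\log N)^2)$ and
$G_\alpha(N)=O(N^{\alpha+1/2})$, and we do not know whether the latter exponent is
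sharp below $1/2$. A factor $(\log N)^{3/2}$ also remains between the two bounds on
$\rho(N)$.

\begin{thebibliography}{99}

\bibitem{AkagiEtAl2023}
T.~Akagi, M.~Funakoshi and S.~Inenaga,
Sensitivity of string compressors and repetitiveness measures,
\emph{Information and Computation} 291 (2023), 104999; arXiv:2107.08615.

\bibitem{CharikarEtAl2005}
M.~Charikar, E.~Lehman, D.~Liu, R.~Panigrahy, M.~Prabhakaran, A.~Sahai and A.~Shelat,
The smallest grammar problem,
\emph{IEEE Transactions on Information Theory} 51 (2005), 2554--2576.

\bibitem{ClarkTeutsch2015}
G.~Clark and J.~Teutsch,
Maximizing T-complexity,
\emph{Fundamenta Informaticae} 139 (2015), 1--19.

\bibitem{GiulianiEtAl2024}
S.~Giuliani, S.~Inenaga, Zs.~Lipt\'ak, G.~Romana, M.~Sciortino and C.~Urbina,
Bit catastrophes for the Burrows--Wheeler transform,
arXiv:2404.10426, 2024.

\bibitem{GulliverEtAl2008}
T.~A.~Gulliver, I.~Makwakwa and U.~Speidel,
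On the generation of aperiodic and periodic necklaces via T-augmentation,
\emph{Fundamenta Informaticae} 83 (2008), 91--107.

\bibitem{LagardePerifel2018}
G.~Lagarde and S.~Perifel,
Lempel-Ziv: a ``one-bit catastrophe'' but not a tragedy,
in \emph{Proc. SODA}, 2018; arXiv:1707.04312.

\bibitem{NicolescuTitchener1998}
R.~Nicolescu and M.~R.~Titchener,
Uniqueness theorems for T-codes,
\emph{Romanian Journal of Information Science and Technology} 1 (1998), 243--258.

\bibitem{Source}
T.~Sch\"urmann,
Non-simple T-prescriptions yield T-complexity gains infinitely often,
arXiv preprint, June 2026.

\bibitem{Gain}
T.~Sch\"urmann,
The asymptotic gain of non-simple T-prescriptions in maximal T-complexity,
arXiv:2606.13766, 2026.

\bibitem{Entropy}
T.~Sch\"urmann,
A first-order entropy law for canonical T-complexity of finite-alphabet i.i.d.\ sources,
arXiv:2608.17958, 2026.

\bibitem{SpeidelGulliver2012}
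U.~Speidel and T.~A.~Gulliver,
An analytic upper bound on T-complexity,
in \emph{Proc. IEEE ISIT}, 2012, 2706--2710.

\bibitem{TitchenerEtAl2005}
M.~R.~Titchener, R.~Nicolescu, L.~Staiger, A.~Gulliver and U.~Speidel,
Deterministic complexity and entropy,
\emph{Fundamenta Informaticae} 64 (2005), 443--461.

\end{thebibliography}

\end{document}
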